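\documentclass[10pt, reqno, oneside]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\ev}{\mathrm{E}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\balpha}{\bar{\alpha}}

\begin{document}

\title[Permutation inference by counting signs]{A sign-counting proof for permutation\\ inference with heterogeneous clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I give a short proof of Hagemann's theorem that the most conservative nontrivial permutation test for $q_1$ treated and $q_0$ control observations has size $2^{-\min\{q_1,q_0\}}$ when the observations are independent and symmetric but have arbitrary scales. The test rejects exactly when $N$ of the centered observations have prescribed signs, and the absolute values determine which observations these are. The rejection probability is therefore the expectation of $2^{-N}$. Both the size bound and its sharpness can be read off this formula. I also give a short proof of the corresponding large sample theorem for finitely many clusters.
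\end{abstract}

\maketitle

\section{Introduction}

Empirical studies often compare a handful of treated states, schools, or firms with a handful of untreated ones. Each of these clusters yields an estimate, but the precision of the estimates can differ widely and is hard to measure. The estimates are then not exchangeable and the classical justification of permutation tests \citep{hoeffding1952} does not apply. \citet{hagemann2019} shows that a permutation test can still be used if its nominal level is lowered. His main theorem considers $q_1$ treated and $q_0$ control variables that are independent, symmetric about a common center, and arbitrarily scaled. It says that the test based on the second largest value of the permutation distribution has size exactly $2^{-\min\{q_1,q_0\}}$. In this paper, I derive this theorem from a single identity for the rejection probability.

The key observation is that the order of two numbers is settled by the sign of the one farther from zero. Center the data and call an observation \emph{decisive} if it is at least as far from zero as some observation in the other sample. The test rejects exactly when every treated observation exceeds every control, that is, when the decisive treated observations are positive and the decisive controls are negative. Given the absolute values, the signs are fair coin tosses. With $N$ decisive observations, the rejection probability is therefore $\ev 2^{-N}$. The observation closest to zero makes the whole other sample decisive, so $N\geq\min\{q_1,q_0\}$. Equality holds once the smaller sample is scaled up enough.

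The closest earlier work consists of the two versions of \citet{hagemann2019}. The July 2019 version treats normal variables and obtains a larger bound by estimating functions of incomplete beta type. The revised version, whose numbering I follow, proves the sharp result. That proof is elementary and is the simplest one I know of. It reduces the problem to complete separation of the two samples, disposes of ties, and then makes two separate probability calculations. The first reflects one sample, pairs treated with control variables, and uses independence and symmetry of the paired sums to get an upper bound. Pairing discards most of the comparisons between the samples, so sharpness needs a second calculation, which uses the distribution function of a maximum. I keep Hagemann's reduction to separation and his choice of extremal scales, but replace both calculations by one equality. No pairing, distribution functions, or probabilities of ties are needed, and random scales are covered by the same argument.

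The ingredients of the equality are classical. Treating signs as coin tosses given the absolute values goes back to \citet{fisher1935} and is the basis of the analysis of the one-sample $t$ test in \citet{efron1969}. The observation about two numbers also underlies the representation of the signed-rank statistic as a count of positive pairwise averages \citep{tukey1949}. Several other papers study heterogeneous scales with different statistics: \citet{potthoff1963} adjusts the variance of the Wilcoxon statistic for two symmetric populations, \citet{szekely2006} and \citet{ibragimovmueller2016} work with $t$ statistics, and \citet{canayetal2017} change the signs of cluster-level statistics. I have not found the formula $\ev 2^{-N}$ in the literature.

Throughout, $a\wedge b$ and $a\vee b$ are the minimum and maximum of $a$ and $b$, $\lceil a\rceil$ is the least integer not below $a$, $|A|$ is the number of elements of a set $A$, and $1\{\cdot\}$ is an indicator. A scalar subtracted from a vector is subtracted from each entry. Convergence in distribution as $n\to\infty$ is written $\leadsto$.

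The appendix contains all proofs. They use no result of \citet{hagemann2019}.

\section{Counting signs of heterogeneous symmetric variables}\label{s:finite}

This section defines the test, states the identity together with the size theorem, and records two further consequences of the argument.

Fix $q_1,q_0\geq 1$ and let $q=q_1+q_0$. The entries of $x\in\mathbb{R}^q$ with indices in $I=\{1,\dots,q_1\}$ form the treated sample and those with indices in $J=\{q_1+1,\dots,q\}$ form the control sample. The statistic is
\[
T(x)=\frac{1}{q_1}\sum_{i\in I}x_i-\frac{1}{q_0}\sum_{j\in J}x_j .
\]
Let $\G$ be the set of permutations of $\{1,\dots,q\}$ that are increasing on $I$ and on $J$, and write $gx=(x_{g(1)},\dots,x_{g(q)})$. There is one $g\in\G$ for each way of labeling $q_1$ entries as treated. Arrange the numbers $T(gx)$, $g\in\G$, with multiplicity as $T^{(1)}(x,\G)\leq\dots\leq T^{(|\G|)}(x,\G)$. The statistic never exceeds the last of these, so the most conservative test that can reject at all does so on
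\[
C=\bigl\{x\in\mathbb{R}^q: T(x)>T^{(|\G|-1)}(x,\G)\bigr\}.
\]

Call an entry $x_k$ \emph{decisive} if $|x_k|\geq|x_l|$ for at least one entry $x_l$ of the other sample, and let $N(x)$ be the number of decisive entries. The second assertion below is Theorem~2.1 of \citet{hagemann2019}. The first is the identity from which it follows.

\begin{theorem}[Rejection probability and size]\label{t:size}
Let $Z_1,\dots,Z_q$ be iid with a continuous distribution that is symmetric about zero. For $\mu\in\mathbb{R}$ and $\sigma_1,\dots,\sigma_q>0$, let $X$ have entries $X_k=\mu+\sigma_kZ_k$. Then
\begin{equation}\label{eq:identity}
P\bigl(T(X)>T^{(|\G|-1)}(X,\G)\bigr)=\ev\, 2^{-N(X-\mu)}
\end{equation}
and
\begin{equation}\label{eq:size}
\sup_{\mu\in\mathbb{R},\,\sigma_1,\dots,\sigma_q>0}P\bigl(T(X)>T^{(|\G|-1)}(X,\G)\bigr)=\frac{1}{2^{q_1\wedge q_0}}.
\end{equation}
\end{theorem}

\begin{example}[Two observations per sample]
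Let $q_1=q_0=2$ and let $\pi$ be the probability that the two observations closest to $\mu$ belong to the same sample. Almost surely, $N=2$ on this event and $N=3$ otherwise. The rejection probability is thus $(1+\pi)/8$. Equal scales give $\pi=1/3$ and the classical value $1/6=1/|\G|$. Scaling up one sample sends $\pi$ to $1$ and the rejection probability to $1/4$. \hfill$\square$
\end{example}

The upper bound uses only the behavior of the signs. Following \citet{efron1969}, call a random vector \emph{orthant symmetric} if changing the signs of any fixed set of its entries preserves its distribution. The next result contains Corollary~2.2 of \citet{hagemann2019}.

\begin{corollary}[Size under orthant symmetry]\label{c:orthant}
If $X-\mu$ is orthant symmetric, then $P(X\in C)\leq 2^{-(q_1\wedge q_0)}$. This applies in particular if the scales in Theorem~\ref{t:size} are replaced by positive, possibly dependent random variables that are jointly independent of $(Z_1,\dots,Z_q)$.
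\end{corollary}

Because counting signs discards no comparisons, it also gives information about the next critical value. The following result is not needed elsewhere in the paper. It shows that the rejection region can be enlarged without increasing the size.

\begin{proposition}[Third largest critical value]\label{p:third}
If $q_1\vee q_0\geq3$, then \eqref{eq:size} remains true with $T^{(|\G|-2)}(X,\G)$ in place of $T^{(|\G|-1)}(X,\G)$.
\end{proposition}

The condition on the sample sizes cannot be dropped. For $q_1=q_0=2$ and equal scales, this test rejects with probability $1/3>1/4$.

To define the adjusted test, let $T^p(x,\G)=T^{(\lceil(1-p)|\G|\rceil)}(x,\G)$ for $p\in[0,1)$. Given a level $\alpha$, choose $\balpha\in[0,1)$ such that
\begin{equation}\label{eq:balpha}
P\bigl(T(X)>T^{\balpha}(X,\G)\bigr)\leq\alpha
\end{equation}
whenever $X$ has independent normal entries with a common mean and positive variances. Rejection is possible only if $\balpha\geq1/|\G|$. By Theorem~\ref{t:size}, such a choice exists if and only if $\alpha\geq2^{-(q_1\wedge q_0)}$. \citet{hagemann2019} takes $\balpha$ as large as possible and tabulates numerical approximations. The next section uses only the property \eqref{eq:balpha}.

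\section{Large sample inference with heterogeneous clusters}\label{s:clusters}

I now turn to the version of the test for clustered data. Each treated cluster supplies an estimate of a parameter $\theta_1$ and each control cluster supplies an estimate of $\theta_0$. The null hypothesis is $\theta_1=\theta_0$. Collect the estimates in $\hat\theta_n=(\hat\theta_{n,1},\dots,\hat\theta_{n,q})$, let $d_k=1\{k\in I\}$, and assume
\begin{equation}\label{eq:conv}
\biggl(\frac{\sqrt n(\hat\theta_{n,k}-\theta_{d_k})}{\sigma_k(\theta_{d_k})}\biggr)_{1\leq k\leq q}\leadsto (Z_1,\dots,Z_q),
\end{equation}
where the $Z_k$ are now independent standard normal and the $\sigma_k(\cdot)$ are unknown and positive. Under local alternatives, \eqref{eq:conv} is assumed along the sequence of parameters. Let $\Phi$ be the standard normal distribution function and $F(w)=\prod_{j\in J}\Phi(w/\sigma_j(\theta_0))$. The following is Theorem~3.2 of \citet{hagemann2019}.

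\begin{theorem}[Asymptotic size and power]\label{t:clusters}
Assume \eqref{eq:balpha} and \eqref{eq:conv}, and let $r_n=P(T(\hat\theta_n)>T^{\balpha}(\hat\theta_n,\G))$.
\begin{enumerate}
\item[(i)] If $\theta_1=\theta_0$, then $r_n$ converges to a limit that is at most $\alpha$.
\item[(ii)] If $\balpha\geq1/|\G|$ and $\theta_1>\theta_0$ are fixed, then $r_n\to1$.
\item[(iii)] If $\balpha\geq1/|\G|$, $\theta_1=\theta_0+\delta/\sqrt n$, and each $\sigma_k(\cdot)$ is continuous at $\theta_0$, then $r_n$ converges and
\[
\lim_{n\to\infty}r_n\geq\int_0^1\prod_{i\in I}\Phi\biggl(\frac{\delta-F^{-1}(t)}{\sigma_i(\theta_0)}\biggr)dt.
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
(i)~The original proof of consistency uses a tightness argument for the whole permutation distribution. Here it suffices that $\hat\theta_n$ converges to a point of the open set $C$.

(ii)~For the other two parts, the original proof checks that the limiting permutation statistics have no ties and then appeals to \citet{canayetal2017}. I use the same absence of ties but apply the portmanteau theorem directly. The calculation that produces the integral is Hagemann's. \hfill$\square$
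\end{remarks}

\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:size}]
A common shift of the entries does not change $T$, so take $\mu=0$. If $s$ is the sum of the entries that $g$ labels as treated, then $T(gx)=(q_1^{-1}+q_0^{-1})s-q_0^{-1}\sum_{k=1}^q x_k$. Hence $x\in C$ if and only if every exchange of one or more treated entries for as many controls strictly lowers the treated sum. In other words,
\begin{equation}\label{eq:separation}
C=\{x: x_i>x_j\text{ for all }i\in I,\ j\in J\}.
\end{equation}

Say that an entry has the \emph{right sign} if it is treated and positive, or a control and negative. The inequality $x_i>x_j$ holds if and only if the entry with the larger absolute value has the right sign (both entries, if the absolute values are equal). Thus $x\in C$ if and only if all decisive entries have the right sign. Given $|X_1|,\dots,|X_q|$, the set of decisive entries is fixed and the signs are independent fair coin tosses. This proves \eqref{eq:identity}.

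An entry of smallest absolute value makes the whole other sample decisive, so $N(X)\geq q_1\wedge q_0$. Now give a sample of size $q_1\wedge q_0$ the scale $\sigma$ and the other sample the scale $1$. Almost surely no $Z_k$ is zero, and then the decisive entries are exactly those of the first sample for all large $\sigma$. By bounded convergence, $\ev2^{-N(X)}\to2^{-(q_1\wedge q_0)}$ as $\sigma\to\infty$. This proves \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:orthant}]
Take $\mu=0$. Given the absolute values, the signs of the nonzero entries are again independent fair coin tosses. The conditional probability of $X\in C$ is therefore $0$ if a decisive entry is zero and $2^{-N(X)}\leq2^{-(q_1\wedge q_0)}$ otherwise. In the case of random scales, $X$ is orthant symmetric because changing signs of the $Z_k$ preserves their joint distribution with the scales.
\end{proof}

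\begin{proof}[Proof of Proposition \ref{p:third}]
Take $\mu=0$ and write $m=q_1\wedge q_0$, $M=q_1\vee q_0$, and $N=N(X)$. The rejection region contains $C$, so the supremum is at least $2^{-m}$ by Theorem~\ref{t:size}.

For the upper bound, let $U$ be the number of pairs $(i,j)\in I\times J$ with $X_i\leq X_j$. Exchanging the labels of such a pair gives a non-identity $g\in\G$ with $T(gX)\geq T(X)$, and different pairs give different $g$. Rejection therefore requires $U\leq1$. Almost surely the absolute values are distinct and positive. Order the entries by absolute value and let $w_k$ count the entries of the other sample that precede $X_k$. Then $X_k$ is decisive if and only if $w_k\geq1$, and $U$ is the sum of the $w_k$ over the entries with the wrong sign. If $c$ of the $w_k$ equal $1$, it follows that
\[
P\bigl(U\leq1 \bigm| |X_1|,\dots,|X_q|\bigr)=(1+c)2^{-N}.
\]

If the first two entries in the ordering belong to the same sample, all entries of the other sample have $w_k\geq2$. Then $N\geq m+c$, and the display is at most $2^{-m}$ because $1+c\leq2^c$.

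Otherwise $N=q-1=m+M-1$. One sample contains exactly two of the first three entries, so all but one entry of the other sample have $w_k\geq2$. This leaves at most $M+1$ entries with $w_k\leq1$, and the first entry has $w_k=0$. Hence $c\leq M$, and the display is at most $2^{-m}$ because $1+M\leq2^{M-1}$ for $M\geq3$. Taking expectations completes the proof.
\end{proof}

The last proof uses the portmanteau theorem \citep[Lemma~2.2]{vandervaart1998} in the following form: if $Y_n\leadsto Y$ and $Y$ lies on the boundary of a Borel set $R$ with probability zero, then $P(Y_n\in R)\to P(Y\in R)$.

\begin{proof}[Proof of Theorem \ref{t:clusters}]
The rejection region $R=\{x:T(x)>T^{\balpha}(x,\G)\}$ is the set on which at least $\lceil(1-\balpha)|\G|\rceil$ of the linear forms $x\mapsto T(x)-T(gx)$, $g\in\G\setminus\{\mathrm{id}\}$, are positive. These forms are not identically zero and they vanish on constant vectors. Hence the boundary of $R$ lies in finitely many hyperplanes, and $R$ is invariant under common shifts and positive rescaling. If $\balpha\geq1/|\G|$, then $R\supset C$.

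For (ii), \eqref{eq:conv} implies that $\hat\theta_n$ converges in probability to $(\theta_{d_k})_{1\leq k\leq q}$. By \eqref{eq:separation}, $C$ is open and contains this point. Thus $r_n\geq P(\hat\theta_n\in C)\to1$.

For (i) and (iii), let $Y_k=\delta d_k+\sigma_k(\theta_0)Z_k$, with $\delta=0$ in (i). By \eqref{eq:conv} and Slutsky's lemma, $\sqrt n(\hat\theta_n-\theta_0)\leadsto Y$. Since $Y$ has a density, the portmanteau theorem gives
\[
r_n=P\bigl(\sqrt n(\hat\theta_n-\theta_0)\in R\bigr)\to P(Y\in R).
\]
In (i), the limit is at most $\alpha$ by \eqref{eq:balpha}. In (iii), condition on $W=\max_{j\in J}Y_j$ and use \eqref{eq:separation} to get
\[
P(Y\in R)\geq P(Y\in C)=\ev\prod_{i\in I}\Phi\biggl(\frac{\delta-W}{\sigma_i(\theta_0)}\biggr).
\]
The right-hand side is the stated integral because $W$ has the continuous and strictly increasing distribution function $F$.
\end{proof}

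\end{document}
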